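\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\epsilon{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\fc}{{\mathcal F}}
\newcommand{\gc}{{\mathcal G}}
\newcommand{\oc}{{\mathcal O}}

\title{The Exact Radius of Stability of Phase Retrievable Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how far the vectors of a phase retrievable frame for $\C^n$ can be moved before the property is lost.
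Balan proved that this radius is positive, and later work improved his lower bound. We show that, in every monotone norm, the radius
equals the optimal lower Lipschitz bound of the magnitude map. We then solve the associated extremal problem asymptotically.
As $m/n\to\infty$, the largest displacement of all vectors that a frame of $m$ unit vectors can tolerate is
$(1+o(1))\sqrt{(1-(n/m)^{1/n})/2}$, uniformly in $n$. When also $n\to\infty$, we find one profile of displacements that suffices to destroy
every such frame and is necessary, entry by entry, to destroy a random one. Thus random frames have asymptotically the largest radius
in all symmetric norms at once.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

In {\em phase retrieval} a vector has to be recovered from the magnitudes of its frame coefficients (see \cite{BCE06,BCMN14} and the survey \cite{GKR20}).
The frame realized by an instrument always differs from the one that was designed, so one wants to know how large a difference is harmless.

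Let $H=\C^n$, $n\geq 2$, with $\ip{x}{y}=\sum_k x_k\overline{y_k}$. Write $x\sim y$ if $y=zx$ for some $|z|=1$. The quotient $\hat H=H/\sim$ carries the metric
$D(x,y)=\min_{|z|=1}\norm{x-zy}$. An indexed set $\fc=\{f_1,\ldots,f_m\}\subset H$ is {\em phase retrievable} when the map
\[ \alpha:\hat H\to\R^m~~,~~(\alpha(x))_k=|\ip{x}{f_k}| \]
is injective. Such a set spans $H$, so it is a frame. Its optimal frame bounds are denoted by $A\leq B$.

A norm $\norm{\cdot}_X$ on $\R^m$ is {\em monotone} if $\norm{s}_X\leq\norm{t}_X$ whenever $|s_k|\leq|t_k|$ for all $k$. It is {\em symmetric} if it is also
invariant under permutations. For a second set $\fc'=\{f_1',\ldots,f_m'\}$, let $\norm{\fc-\fc'}_X$ be the $X$-norm of $(\norm{f_k-f_k'})_k$.
The {\em radius of stability} and the {\em lower Lipschitz bound} of $\fc$ are
\begin{eqnarray*}
\rho_X(\fc) & = & \inf\{\norm{\fc-\fc'}_X~:~\fc'\mbox{ is not phase retrievable}\}, \\
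\lambda_X(\fc) & = & \inf_{x\not\sim y}\frac{\norm{\alpha(x)-\alpha(y)}_X}{D(x,y)}.
\end{eqnarray*}
For $X=\ell^p$ we write $\rho_p$ and $\lambda_p$. The main theorem of Balan's paper \cite{Bal13} says that $\rho_\infty(\fc)>0$ for every
phase retrievable frame. Our first result is the sharp form of that theorem.

\begin{theorem}
\label{th1}
Let $\fc=\{f_1,\ldots,f_m\}\subset H$ and let $X$ be a monotone norm.
\begin{enumerate}
\item Fix $r_1,\ldots,r_m\geq0$. All sets $\fc'$ with $\norm{f_k-f_k'}\leq r_k$, $1\leq k\leq m$, are phase retrievable if and only if
for every $x\not\sim y$ there is a $k$ with
\[ \big|\,|\ip{x}{f_k}|-|\ip{y}{f_k}|\,\big|>r_k\,D(x,y). \]
\item $\rho_X(\fc)=\lambda_X(\fc)$, and both infima are attained.
\item For $0\leq r\leq\lambda_X(\fc)$, the minimum of $\lambda_X(\fc')$ over $\norm{\fc-\fc'}_X\leq r$ equals $\lambda_X(\fc)-r$.
\end{enumerate}
\end{theorem}

Next we ask how large the radius can be when the $f_k$ are unit vectors. Let $\xi_1,\xi_2$ be the moduli of the first two coordinates of a uniformly distributed
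unit vector of $\C^n$, and set $\Delta=|\xi_1-\xi_2|/\sqrt2$. Define $q_n(\beta)$ by $\PP(\Delta>q_n(\beta))=\beta$ for $0<\beta<1$, and $q_n(\beta)=0$ for $\beta\geq1$. Put
\begin{equation}
\label{eq:omega}
\omega_k=q_n\left(\frac{\max(k,n)}{m}\right)~~,~~1\leq k\leq m.
\end{equation}
Thus $\omega$ lists the quantiles of $\Delta$, with the $n$ largest cut down to a common value. Let $\eta_k(\fc,\fc')$ be the $k$-th largest of the
displacements $\norm{f_j-f_j'}$, $1\leq j\leq m$.

\begin{theorem}
\label{th2}
For every $\epsilon>0$ there is a $C$ so that the following hold whenever $n\geq C$ and $m\geq Cn$.
\begin{enumerate}
\item For every set $\fc$ of $m$ unit vectors in $\C^n$ there is a set $\fc'$ that is not phase retrievable and satisfies
\[ \eta_k(\fc,\fc')\leq(1+\epsilon)\,\omega_k+\frac{\epsilon}{\sqrt n}~~,~~1\leq k\leq m. \]
\item Let $\fc$ consist of $m$ independent uniformly distributed unit vectors. With probability at least $1-e^{-n}$, every set $\fc'$
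that is not phase retrievable satisfies
\[ \eta_k(\fc,\fc')\geq(1-\epsilon)\,\omega_k-\frac{\epsilon}{\sqrt n}~~,~~1\leq k\leq m. \]
\end{enumerate}
\end{theorem}

So in a random frame one may replace any $k-1$ vectors arbitrarily and move all the others by almost $\omega_k$, and no frame of unit vectors
tolerates appreciably more. Let $\rho_X^*(m,n)$ be the maximum of $\rho_X(\fc)$ over all sets of $m$ unit vectors in $\C^n$.

\begin{corollary}
\label{cor}
As $n\to\infty$ and $m/n\to\infty$ we have $\rho_X^*(m,n)=(1+o(1))\norm{\omega}_X$, uniformly over all symmetric norms $X$. In particular
\begin{equation}
\label{eq:inf}
\rho_\infty^*(m,n)=(1+o(1))\sqrt{\frac{1-(n/m)^{1/n}}{2}},
\end{equation}
and this formula holds as $m/n\to\infty$ uniformly in $n\geq2$. For fixed $1\leq p<\infty$, as $n\to\infty$ and $m/n\to\infty$,
\begin{equation}
\label{eq:p}
\rho_p^*(m,n)=(1+o(1))\,(\EE\,\Gamma^p)^{1/p}\,\frac{m^{1/p}}{\sqrt n},
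\end{equation}
where $\Gamma=\big||\zeta_1|-|\zeta_2|\big|/\sqrt2$ and $\zeta_1,\zeta_2$ are independent standard complex Gaussian variables.
\end{corollary}

The closest earlier results are the following.
\begin{enumerate}
\item Balan \cite{Bal13} proved $\rho_\infty\geq\min\left(m^{-1/2},\frac{\min(1,a_0)}{4(3B+2)^{3/2}}\right)$, where $a_0$ is a stability constant
for the squared magnitudes (see Remark \ref{rem:a0}).
\item Alharbi, Freeman, Ghoreishi, Lois and Sebastian \cite{AFGLS} proved $\rho_2\geq\lambda_2^2/(4\sqrt B)$. Within that radius they obtained
$\lambda_2(\fc')^2\geq\lambda_2(\fc)^2-4\sqrt B\norm{\fc-\fc'}_2$.
\item Freeman, Oikhberg, Pineau and Taylor \cite[Section 4.4]{FOPT} showed that stable phase retrieval passes from a subspace of a Banach lattice to nearby subspaces.
The admissible gap between the subspaces is of the order of the lower Lipschitz bound.
\item Xia, Xu and Xu \cite{XXX} proved $\lambda_2^2\leq(1-\frac\pi4)B$ and showed that Gaussian frames attain this bound asymptotically.
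\end{enumerate}
The first three give sufficient conditions, while Theorem \ref{th1} is an identity for each frame. It shows that the radius in \cite{AFGLS} falls short
by the factor $4\sqrt B/\lambda_2$, which is unbounded. Its proof is short, and rests on the reduction to orthogonal pairs from \cite{AAFG,FOPT}.
Identities between a condition number and a distance to ill-posed problems are a classical theme, see \cite{Dem87}.

Since $\EE\,\Gamma^2=1-\frac\pi4$, the constant for $p=2$ in (\ref{eq:p}) is the one found in \cite{XXX}. To our knowledge the profile (\ref{eq:omega}) and the value (\ref{eq:inf})
are new. Even the order of (\ref{eq:inf}) is out of reach of $\ell^2$ estimates. For unit vectors $\lambda_2^2\leq A\leq m/n$, so an $\ell^2$ ball
allows a common displacement of at most $n^{-1/2}$, and Balan's bound is at most $m^{-1/2}$. The true optimum is asymptotic to $\sqrt{\log(m/n)/(2n)}$
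when $m/n\to\infty$ and $\log m=o(n)$. Theorem \ref{th2} does not cover bounded redundancy. In particular we do not determine the largest radius at $m=4n-4$.

Theorem \ref{th1} is proved in section \ref{sec3}, and Theorem \ref{th2} and its corollary in section \ref{sec4}. In section \ref{sec5}
we give a version of Balan's theorem in infinite dimensions.

\section{Notations}
\label{sec2}

For $x,y,f\in H$ set
\[ \delta_{x,y}(f)=|\ip{x}{f}|-|\ip{y}{f}|~~,~~\oc=\{(x,y)~:~\ip{x}{y}=0,~\norm{x}^2+\norm{y}^2=1\}. \]
The set $\oc$ is compact, and $D=1$ on $\oc$. Each of its elements has the form
\begin{equation}
\label{eq:pair}
x=(\cos\tau)u~,~y=(\sin\tau)v~,~~u,v\mbox{ orthonormal}~,~~0\leq\tau\leq\pi/2.
\end{equation}
For real numbers $Y_1,\ldots,Y_m$, the $k$-th largest is denoted by $Y_k^*$. We use the increasing function $\Psi(t)=\sqrt{1-e^{-t/n}}$, $t\geq0$.
Since $\Psi^2$ is concave and vanishes at $0$,
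\begin{equation}
\label{eq:concave}
\Psi(ct)\leq\sqrt c\,\Psi(t)~~(c\geq1)~~,~~\Psi(ct)\geq\sqrt c\,\Psi(t)~~(0\leq c\leq1).
\end{equation}
The squared moduli of the coordinates of a uniform unit vector of $\C^n$ are uniformly distributed on the simplex. Hence for $s,s'\geq0$,
\begin{equation}
\label{eq:simplex}
\PP(\xi_1^2>s,~\xi_2^2>s')=(1-s-s')_+^{n-1}.
\end{equation}
Also $(\xi_1,\xi_2)=R(\sin\phi,\cos\phi)$, where $\phi$ is independent of $R$ and has density $\sin2\phi$ on $[0,\pi/2]$.
A standard complex Gaussian variable $\zeta$ is normalized so that $\PP(|\zeta|^2>t)=e^{-t}$. We define $q(\beta)$ from $\Gamma$ as $q_n(\beta)$ was defined from $\Delta$.

Section \ref{sec4} uses four known results.
\begin{itemize}
\item[(G)] {\em Gaussian correlation} \cite{Roy14}. A centered Gaussian measure $\mu$ satisfies $\mu(K\cap K')\geq\mu(K)\mu(K')$ for all closed symmetric convex sets $K,K'$.
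\item[(L)] {\em Concentration} \cite{Led01}. If $u,v$ are independent uniform unit vectors of $\C^d$ and $Z$ is an $\ell$-Lipschitz function of $(u,v)$, then
$\PP(Z>\EE Z+\gamma)\leq2e^{-cd\gamma^2/\ell^2}$ for $\gamma>0$, with an absolute constant $c>0$.
\item[(V)] {\em Relative deviations} (Vapnik and Chervonenkis, in the form of \cite{AST93}). Assume a class of sets cuts out at most $\Pi$ subsets from any $2m$ points.
Let $\mu_m$ be the empirical measure of $m$ independent samples from $\mu$, and let $\kappa>0$. With probability at least $1-4\Pi e^{-m\kappa^2/4}$, every set $E$ of the class
satisfies $\mu_m(E)\geq\mu(E)-\kappa\sqrt{\mu(E)}$.
\item[(W)] {\em Sign patterns} (Warren, in the form of \cite{GJ95}). If $M\geq\ell$, then $M$ real polynomials of degree at most $r$ in $\ell$ variables take
at most $(8erM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$.
\end{itemize}

\section{The Radius of a Phase Retrievable Frame}
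\label{sec3}

We need two lemmas. The first is due to Alharbi, Alshabhi, Freeman and Ghoreishi \cite{AAFG}; see also \cite{FOPT} and \cite[Lemma 2.1]{AFGLS}. We include a proof.

\begin{lemma}
\label{lem1}
If $x\not\sim y$, there is $(x_0,y_0)\in\oc$ so that $|\delta_{x_0,y_0}(f)|\leq|\delta_{x,y}(f)|/D(x,y)$ for all $f\in H$.
\end{lemma}

{\bf Proof of Lemma \ref{lem1}}

After multiplying $y$ by a phase we may assume $\ip{x}{y}\geq0$. Put $w=(x+y)/2$ and $v=(x-y)/2$. Then $\ip{w}{v}$ is real and $\norm{w}\geq\norm{v}=D(x,y)/2>0$.
Let $t=\norm{v}/\norm{w}\leq1$. The vectors $tw+v$ and $tw-v$ are orthogonal, and their squared norms add up to $D(x,y)^2$.
If $a=\ip{w}{f}$ and $b=\ip{v}{f}$ are not both zero, then
\[ |\delta_{tw+v,tw-v}(f)|=\frac{4\,|{\rm Re}(a\bar b)|}{|a+b/t|+|a-b/t|}\leq\frac{4\,|{\rm Re}(a\bar b)|}{|a+b|+|a-b|}=|\delta_{x,y}(f)|, \]
because $s\mapsto|a+sb|+|a-sb|$ is even and convex. If $a=b=0$ both ends vanish. Dividing the two vectors by $D(x,y)$ gives $(x_0,y_0)$. $\Box$

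\medskip
The second lemma says that for a pair in $\oc$, the function $\delta_{x,y}$ is the signed distance to the cone of vectors that fail to separate $x$ from $y$.

\begin{lemma}
\label{lem2}
Let $(x,y)\in\oc$ and $\delta=\delta_{x,y}$.
\begin{enumerate}
\item $|\delta(f)-\delta(f')|\leq\norm{f-f'}$ for all $f,f'\in H$.
\item For $f\in H$ and $0\leq s\leq1$ there is $f^s\in H$ with $\norm{f-f^s}=s|\delta(f)|$ and $\delta(f^s)=(1-s)\delta(f)$.
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma \ref{lem2}}

Use (\ref{eq:pair}) and put $a=\cos\tau$, $b=\sin\tau$. The Cauchy--Schwarz and Bessel inequalities give
\[ |\delta(f)-\delta(f')|\leq a|\ip{u}{f-f'}|+b|\ip{v}{f-f'}|\leq\norm{f-f'}. \]
For the second claim, note that $\delta$ does not change when $u$ and $v$ are multiplied by phases. So we may assume that $c_1=\ip{f}{u}$ and $c_2=\ip{f}{v}$ are nonnegative.
Then $\delta(f)=ac_1-bc_2$. Set
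\[ f^s=f-s\,\delta(f)\,(au-bv). \]
Since $au-bv$ is a unit vector, $\norm{f-f^s}=s|\delta(f)|$. The coefficients of $f^s$ along $u$ and $v$ are $c_1-sa\delta(f)$ and $c_2+sb\delta(f)$.
At $s=1$ they equal $b(bc_1+ac_2)$ and $a(bc_1+ac_2)$. They are affine in $s$, hence nonnegative on $[0,1]$. Therefore $\delta(f^s)=\delta(f)-s(a^2+b^2)\delta(f)$. $\Box$

\medskip
{\bf Proof of Theorem \ref{th1}}

By Lemma \ref{lem1}, a set $\fc'$ fails to be phase retrievable exactly when some $(x,y)\in\oc$ has $\delta_{x,y}(f_k')=0$ for all $k$.
For given $r_k\geq0$ consider the statements:
\begin{itemize}
\item[(a)] some $\fc'$ with $\norm{f_k-f_k'}\leq r_k$ for all $k$ is not phase retrievable;
\item[(b)] some $(x,y)\in\oc$ has $|\delta_{x,y}(f_k)|\leq r_k$ for all $k$;
\item[(c)] some $x\not\sim y$ have $|\delta_{x,y}(f_k)|\leq r_kD(x,y)$ for all $k$.
\end{itemize}
Lemma \ref{lem2}(1) shows that (a) implies (b). Lemma \ref{lem2}(2), applied to each $f_k$ with $s=1$, gives the converse. Statements (b) and (c) are equivalent by Lemma \ref{lem1}.
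This proves part 1. As $X$ is monotone and $\oc$ is compact, the same equivalences give part 2:
\begin{equation}
\label{eq:formula}
\rho_X(\fc)=\min_{(x,y)\in\oc}\norm{(\delta_{x,y}(f_k))_k}_X=\lambda_X(\fc).
\end{equation}
From (\ref{eq:formula}) and Lemma \ref{lem2}(1) we get $\lambda_X(\fc')\geq\lambda_X(\fc)-\norm{\fc-\fc'}_X$. Now take a minimizing pair in (\ref{eq:formula}) and form
$\fc^s=\{f_1^s,\ldots,f_m^s\}$. Then $\norm{\fc-\fc^s}_X=s\lambda_X(\fc)$ and $\lambda_X(\fc^s)\leq(1-s)\lambda_X(\fc)$ for $0\leq s\leq 1$. This proves part 3. $\Box$

\begin{remark}
\label{rem:a0}
The constant $a_0$ of \cite[Lemma 3.2]{Bal13} satisfies $\sum_k(|\ip{x}{f_k}|^2-|\ip{y}{f_k}|^2)^2\geq a_0$ on $\oc$. The left side is at most
$2B\max_k\delta_{x,y}(f_k)^2$. Hence $\rho_\infty\geq\sqrt{a_0/(2B)}$. Compared with \cite{Bal13}, this replaces $a_0$ by its square root and removes the dependence on $m$.
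\end{remark}

\begin{example}
Let $\fc\subset\C^2$ consist of orthonormal eigenbases of the three Pauli matrices $\sigma_i$, so $m=6$ and $B=3$. For orthonormal $u,v$ we have $uu^*-vv^*=\sum_ic_i\sigma_i$,
where $c$ ranges over the unit sphere of $\R^3$. For the pair (\ref{eq:pair}) the six values of $\delta_{x,y}$ are $\sin(\frac\pi4-\tau\pm\frac12\arcsin c_i)$.
Their largest modulus is least when $\tau=\pi/4$ and all $|c_i|=1/\sqrt3$. Thus
\[ \rho_\infty(\fc)=\sin\left(\tfrac12\arcsin\tfrac1{\sqrt3}\right)=0.3029\ldots \]
The radius given in \cite{Bal13} is below $0.007$ for this frame.
\end{example}

\section{Highly redundant case $m/n\to\infty$}
\label{sec4}

We begin with the properties of $\Delta$ that the proof needs.

\begin{lemma}
\label{lem3}
\begin{enumerate}
\item If $f$ is a uniform unit vector, $(x,y)\in\oc$ and $r\geq0$, then $\PP(|\delta_{x,y}(f)|>r)\geq\PP(\Delta>r)$.
\item For each $\beta_0>0$, the function $q$ is uniformly continuous on $[\beta_0,\infty)$, and $\sqrt n\,q_n\to q$ uniformly there as $n\to\infty$.
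\item $\sqrt2\,q_n(e^{-t})/\Psi(t)\to1$ as $\min(n,t)\to\infty$. Moreover $\sqrt n\,q_n(e^{-t})\leq\sqrt{t+1}$ for all $n\geq2$ and $t\geq0$.
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma \ref{lem3}}

(1) By (\ref{eq:pair}) and unitary invariance, $\delta_{x,y}(f)$ has the law of $R\sin(\phi-\tau)$, while $\Delta=R|\sin(\phi-\pi/4)|$. Given $R$, the condition
$R|\sin(\phi-\tau)|\leq r$ says that $\phi$ lies in an interval centered at $\tau$ whose length does not depend on $\tau$. The density of $\phi$ is symmetric about $\pi/4$
and decreases away from it. So this interval is most likely when $\tau=\pi/4$.

(2) The variables $\sqrt n\Delta$ converge in law to $\Gamma$, whose distribution function is continuous and strictly increasing on $[0,\infty)$. So $q$ is continuous
and $\sqrt n\,q_n\to q$ pointwise. All these functions are monotone and vanish on $[1,\infty)$, which gives the uniformity.

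(3) We have $\sqrt2\Delta\leq\max(\xi_1,\xi_2)$, and $\PP(\xi_1>\Psi(t))=e^{-t(n-1)/n}$ by (\ref{eq:simplex}). Hence
\[ \sqrt2\,q_n(e^{-t})\leq\Psi\left(\tfrac{n}{n-1}(t+1)\right)\leq\sqrt{2(t+1)/n}. \]
For a lower bound let $t\geq3$, $s=\Psi(t-1)^2$ and $\kappa=\sqrt{2/(t-1)}$. Then $(1-s)^{n-1}\geq e^{1-t}$ and $s/(1-s)\geq(t-1)/n$. By (\ref{eq:simplex}),
\[ \PP(\xi_1^2>s,~\xi_2^2\leq\kappa^2s)=(1-s)^{n-1}\left[1-\left(1-\frac{\kappa^2s}{1-s}\right)_+^{n-1}\right]\geq e^{1-t}(1-e^{-1})>e^{-t}. \]
On this event $\sqrt2\Delta>(1-\kappa)\sqrt s$. Thus $\sqrt2\,q_n(e^{-t})\geq(1-\kappa)\Psi(t-1)$. The limit follows from the two bounds and (\ref{eq:concave}). $\Box$

\begin{remark}
The largest coefficient of a random unit vector against $m$ unit vectors can be of order $\sqrt{\log m/n}$. To obtain $\log(m/n)$ in place of $\log m$, we condition a Gaussian vector
on an intersection of cylinders. This use of a correlation inequality goes back to Gluskin \cite{Glu88}; see also \cite{BP90}.
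Here we must also control all the other order statistics, and $|\delta_{x,y}(f)|$ is not convex in $(x,y)$. For the large order statistics we bound it by a convex function.
For the remaining ones we prove a concentration estimate strong enough to survive the conditioning.
\end{remark}

{\bf Proof of Theorem \ref{th2}}

Fix $0<\epsilon<1/2$. It suffices to prove both parts with $6\epsilon$ in place of $\epsilon$. Put
\[ L=\log\frac mn~~,~~t_k=\log\frac{m}{\max(k,n)}\in[0,L], \]
so that $\omega_k=q_n(e^{-t_k})$. By Lemma \ref{lem3}(3) there is an integer $T\geq5$, depending only on $\epsilon$, so that
\begin{equation}
\label{eq:T1}
(1-\epsilon)\Psi(t)\leq\sqrt2\,q_n(e^{-t})\leq(1+\epsilon)\Psi(t)~~\mbox{for }n\geq T,~t\geq T/2,
\end{equation}
\begin{equation}
\label{eq:T2}
20t^2\leq e^{\epsilon t}~,~\mbox{and hence }1+2\log t\leq\epsilon t,~~\mbox{for }t\geq T.
\end{equation}
Throughout, $\min(n,L)$ is large in terms of $\epsilon$. The symbol $o(1)$ refers to $\min(n,L)\to\infty$ with $\epsilon$ fixed, and is uniform in $k$ and $\fc$.
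Call $k$ a {\em tail index} if $t_k\geq T$, and a {\em bulk index} otherwise. A bulk index satisfies $k>n$, $k/m>e^{-T}$ and $\omega_k=q_n(k/m)$.

\medskip
{\em Part 1, Step 1: a random pair.} Let $\theta=\min(n,L)^{-1/3}$. Then $\theta\to0$ and $\theta^2n\to\infty$. The operator $\sum_jf_jf_j^*$ has trace $m$,
so at most $\theta n$ of its eigenvalues exceed $m/(\theta n)$. The remaining eigenvectors span a subspace $W$ of dimension $d\geq(1-\theta)n$, and
\begin{equation}
\label{eq:W}
\frac1m\sum_{j=1}^m|\ip{w}{f_j}|^2\leq\frac{\norm{w}^2}{\theta n}~~,~~w\in W.
\end{equation}
Let $g,g'$ be independent standard complex Gaussian vectors in $W$, and put $u=g/\norm{g}$, $v=g'/\norm{g'}$. By the Chernoff bound for $\norm{g}^2$, and by (\ref{eq:simplex})
in dimension $d$, the inequalities
\begin{equation}
\label{eq:good}
\norm{g}^2\geq(1-\theta)d~~,~~\norm{g'}^2\geq(1-\theta)d~~,~~|\ip{u}{v}|\leq\theta
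\end{equation}
hold outside an event of probability at most $3e^{-\theta^2d/2}$.

\medskip
{\em Step 2: bulk indices.} Set $Y_j=\sqrt{d/2}\,|\delta_{u,v}(f_j)|$. Let $J$ be the finite set of positive integer multiples of $\epsilon$ not exceeding $q(e^{-T})+2\epsilon$.
Choose $\gamma>0$, depending only on $\epsilon$, with $\PP(r-\epsilon<\Gamma\leq r)\geq2\gamma$ for all $r\in J$. For $r\in J$ define
\[ Z_r=\frac1m\sum_{j=1}^m\min\left(1,\frac{(Y_j-r)_+}{\epsilon}\right). \]
Let $P_W$ be the orthogonal projection onto $W$, and fix a unit vector $w_0\in W$. Then $Y_j$ has the law of $\norm{P_Wf_j}\sqrt{d/2}\,|\delta_{u,v}(w_0)|$.
Here $\norm{P_Wf_j}\leq1$, and the remaining factor converges in law to $\Gamma$. Therefore $\EE Z_r\leq\PP(\Gamma>r)+o(1)$.

If $(u,v)$ is replaced by $(\tilde u,\tilde v)$, the square of the change in $Y_j$ is at most
$d(|\ip{u-\tilde u}{f_j}|^2+|\ip{v-\tilde v}{f_j}|^2)$. By Cauchy--Schwarz and (\ref{eq:W}), $Z_r$ is Lipschitz in $(u,v)$ with constant $1/(\epsilon\sqrt\theta)$.
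Let $\gc$ be the event that (\ref{eq:good}) holds and $Z_r\leq\EE Z_r+\gamma$ for all $r\in J$. By (L) and Step 1,
\begin{equation}
\label{eq:G}
\PP(\gc^c)\leq C_\epsilon\,e^{-c_\epsilon\theta^2n}
\end{equation}
with positive constants depending only on $\epsilon$.

For a bulk index $k$ pick $r\in J$ with $q(k/m)+\epsilon\leq r\leq q(k/m)+2\epsilon$. Then $\PP(\Gamma>r)\leq k/m-2\gamma$, so $Z_r<k/m$ on $\gc$.
Thus fewer than $k$ of the $Y_j$ reach $r+\epsilon$. We conclude that on $\gc$,
\begin{equation}
\label{eq:bulk}
Y_k^*\leq q(k/m)+3\epsilon~~\mbox{for all bulk indices }k.
\end{equation}

\medskip
{\em Step 3: tail indices.} Let $M_j=\max(|\ip{u}{f_j}|,|\ip{v}{f_j}|)$, so that $|\delta_{u,v}(f_j)|\leq M_j$. We claim that some outcome in $\gc$ satisfies
\begin{equation}
\label{eq:tail}
M_k^*\leq(1+\epsilon+o(1))\Psi(t_k)~~\mbox{for all tail indices }k.
\end{equation}
In each of two cases we define a probability measure $\nu$ and random variables $V_j$ with
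\begin{equation}
\label{eq:nu}
\nu(\gc^c)=o(1)~~,~~\nu(V_j>t)\leq2e^{-t}~~(t\geq0,~1\leq j\leq m).
\end{equation}

If $L>\sqrt n$, take $\nu=\PP$ and $V_j=-(d-1)\log(1-M_j^2)$. Then (\ref{eq:nu}) follows from (\ref{eq:G}) and from (\ref{eq:simplex}) in dimension $d$.

If $L\leq\sqrt n$, take $V_j=\max(|\ip{g}{f_j}|^2,|\ip{g'}{f_j}|^2)$, and let $\nu$ be $\PP$ conditioned on $g,g'\in K$, where
\[ K=\{w\in W~:~|\ip{w}{f_j}|^2\leq L+\log L,~1\leq j\leq m\}. \]
Repeated use of (G) gives $\PP(g\in K)\geq(1-e^{-L}/L)^m\geq e^{-2n/L}\geq e^{-2\theta^3n}$. By (\ref{eq:G}),
\[ \nu(\gc^c)\leq C_\epsilon\,e^{4\theta^3n-c_\epsilon\theta^2n}=o(1). \]
One more use of (G) gives $\PP(|\ip{g}{f_j}|^2\leq t\mid g\in K)\geq1-e^{-t}$, and likewise for $g'$. So (\ref{eq:nu}) holds in this case too.

For an integer $i\geq T$, let $N_i$ be the number of $j$ with $V_j>(1+\epsilon)i$. By (\ref{eq:nu}), Markov's inequality and (\ref{eq:T2}),
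\[ \sum_{i\geq T}\nu(N_i\geq me^{-i})\leq\sum_{i\geq T}2e^{-\epsilon i}\leq\sum_{i\geq T}\frac1{10i^2}<\frac12. \]
So we can fix an outcome in $\gc$ with $N_i<me^{-i}$ for all $i\geq T$, and with $g,g'\in K$ in the second case. For a tail index $k$ take $i=\lceil\log(m/k)\rceil\geq T$.
Then $N_i<k$, so $V_k^*\leq(1+\epsilon)(\log(m/k)+1)$. We deduce
\begin{equation}
\label{eq:V}
V_k^*\leq(1+\epsilon)^2\,t_k
\end{equation}
from (\ref{eq:T2}) as follows. If $k\geq n$, then $\log(m/k)=t_k$. If $k<n$ and $L>\sqrt n$, then $t_k=L$ and $\log(m/k)\leq L+\log n\leq L+2\log L$.
If $k<n$ and $L\leq\sqrt n$, then $t_k=L$, and $V_k^*\leq L+\log L$ by the definition of $K$.

In the first case $M_k^*=\Psi(nV_k^*/(d-1))$, so (\ref{eq:tail}) follows from (\ref{eq:V}) and (\ref{eq:concave}). In the second case
$(M_k^*)^2\leq V_k^*/((1-\theta)d)$ by (\ref{eq:good}). Also $t_k/n=(1+o(1))\Psi(t_k)^2$, because $t_k/n\leq n^{-1/2}$. Again (\ref{eq:tail}) follows from (\ref{eq:V}).

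\medskip
{\em Step 4: the perturbation.} For the outcome just fixed, $D(u,v)^2=2-2|\ip{u}{v}|\geq2(1-\theta)$. By Theorem \ref{th1}(1) there is a set $\fc'$, not phase retrievable, with
\[ \norm{f_j-f_j'}\leq\frac{|\delta_{u,v}(f_j)|}{\sqrt{2(1-\theta)}}~~,~~1\leq j\leq m. \]
For bulk indices, (\ref{eq:bulk}) and Lemma \ref{lem3}(2) give
\[ \eta_k(\fc,\fc')\leq\frac{q(k/m)+3\epsilon}{\sqrt{(1-\theta)d}}\leq\omega_k+\frac{4\epsilon}{\sqrt n}. \]
For tail indices, (\ref{eq:tail}) and (\ref{eq:T1}) give $\eta_k(\fc,\fc')\leq\frac{1+2\epsilon}{1-\epsilon}\,\omega_k\leq(1+6\epsilon)\omega_k$. This proves part 1.

\medskip
{\em Part 2.} Let $\mu$ be the uniform probability measure on the unit sphere. Consider the class of sets $E_{x,y}=\{f:|\delta_{x,y}(f)|>1\}$ with $x,y\in H$.
By scaling it contains $\{f:|\delta_{x,y}(f)|>r\}$ for every $r>0$. With $a=|\ip{x}{f}|^2$ and $b=|\ip{y}{f}|^2$, the relation $f\in E_{x,y}$ is equivalent to
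\[ a+b-1>0~~\mbox{and}~~(a+b-1)^2-4ab>0. \]
These are polynomial inequalities of degree at most $4$ in the $4n$ real coordinates of $(x,y)$. By (W), the class cuts out at most
$(32em/n)^{4n}\leq e^{8nL}$ subsets from $2m$ points. Apply (V) with $\kappa^2=36nL/m$. With probability at least $1-4e^{-nL}\geq1-e^{-n}$, every set $E$ of the class satisfies
\begin{equation}
\label{eq:count}
\#\{j:f_j\in E\}\geq m\mu(E)-6\sqrt{nLm\mu(E)}\geq\left(1-\frac1L\right)m\mu(E)-9nL^2.
\end{equation}
Assume (\ref{eq:count}) holds, and let $\fc'$ fail to be phase retrievable. By the implication from (a) to (b) in the proof of Theorem \ref{th1}, some $(x,y)\in\oc$ has
$|\delta_{x,y}(f_j)|\leq\norm{f_j-f_j'}$ for all $j$. Put
\[ \beta_k=\frac{k+9nL^2}{(1-1/L)\,m}. \]
If $\beta_k<1$, the set $\{f:|\delta_{x,y}(f)|>q_n(\beta_k)\}$ has measure at least $\beta_k$ by Lemma \ref{lem3}(1). By (\ref{eq:count}) it contains at least $k$ of the $f_j$.
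Hence $\eta_k(\fc,\fc')\geq q_n(\beta_k)$. This inequality is trivial when $\beta_k\geq1$.

It remains to compare $q_n(\beta_k)$ with $\omega_k$. For bulk indices $k/m\leq\beta_k\leq k/m+o(1)$, so $q_n(\beta_k)\geq\omega_k-\epsilon/\sqrt n$ by Lemma \ref{lem3}(2).
For tail indices we have $T\leq t_k\leq L$. Since $t^2e^{-t}$ decreases for $t\geq2$, (\ref{eq:T2}) gives
\[ \beta_k\leq2(e^{-t_k}+9L^2e^{-L})\leq20\,t_k^2e^{-t_k}\leq e^{-(1-\epsilon)t_k}. \]
By (\ref{eq:T1}) and (\ref{eq:concave}), $q_n(\beta_k)\geq\frac{(1-\epsilon)^{3/2}}{1+\epsilon}\,\omega_k\geq(1-3\epsilon)\omega_k$. This proves part 2. $\Box$

\medskip
{\bf Proof of Corollary \ref{cor}}

Let $X$ be symmetric and ${\bf 1}=(1,\ldots,1)$. Theorem \ref{th2} gives
\[ \big|\,\rho_X^*(m,n)-\norm{\omega}_X\big|\leq\epsilon\norm{\omega}_X+\epsilon\,n^{-1/2}\norm{{\bf 1}}_X. \]
For $k\leq\lceil m/2\rceil$ we have $\omega_k\geq q_n(2/3)\geq c/\sqrt n$ with an absolute $c>0$, by Lemma \ref{lem3}(2). Splitting ${\bf 1}$ into two halves, we get
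$n^{-1/2}\norm{{\bf 1}}_X\leq(2/c)\norm{\omega}_X$. This proves the first claim.

Next, $n^{p/2}\norm{\omega}_p^p/m$ is the integral over $(0,1)$ of the function $\beta\mapsto(\sqrt n\,\omega_{\lceil\beta m\rceil})^p$. By Lemma \ref{lem3} this function converges
pointwise to $q(\beta)^p$ and is dominated by $(1+\log(1/\beta))^{p/2}$. So the integral tends to $\int_0^1q^p=\EE\,\Gamma^p$, which gives (\ref{eq:p}).

Finally $\norm{\omega}_\infty=q_n(e^{-L})$, so Lemma \ref{lem3}(3) gives (\ref{eq:inf}) when $n\to\infty$. For uniformity in $n$ it remains to show that
$\rho_\infty^*(m,n)\to1/\sqrt2$ when $n$ is fixed and $m\to\infty$. Taking $\tau=\pi/4$ in (\ref{eq:pair}) and using (\ref{eq:formula}) gives $\rho_\infty^*\leq1/\sqrt2$.
Every pair (\ref{eq:pair}) has $\max(|\delta_{x,y}(u)|,|\delta_{x,y}(v)|)\geq1/\sqrt2$. So if $\fc$ is $\epsilon$-dense in the unit sphere, Lemma \ref{lem2}(1) gives
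$\rho_\infty(\fc)\geq1/\sqrt2-\epsilon$. $\Box$

\section{Frames in Infinite Dimensions}
\label{sec5}

Now let $H=\ell^2$. Cahill, Casazza and Daubechies \cite{CCD16} showed that every frame for $H$ can be made to fail phase retrieval by a perturbation with $\sum_k\norm{f_k-f_k'}^2$
arbitrarily small. So Balan's theorem is false here with a common radius. However, the equivalence of (a), (b) and (c) in section \ref{sec3} used neither finite dimension
nor finiteness of the index set. It yields a version with one radius for each vector. For the analogous question about complete sequences see \cite{GM70}.

\begin{proposition}
\label{prop1}
For a sequence $\fc=\{f_k\}_{k\geq1}$ in $\ell^2$ the following are equivalent:
\begin{enumerate}
\item $\{f_k\}_{k>N}$ is phase retrievable for every $N\geq0$;
\item There are $r_k>0$ so that every $\fc'$ with $\sup_k\norm{f_k-f_k'}/r_k<\infty$ is phase retrievable.
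\end{enumerate}
\end{proposition}

\begin{remark}
Phase retrievability of a frame does not by itself give any positive radii. Let $E$ be the set of unit vectors whose coordinates $2i-1$ and $2i$ have equal modulus for every $i$,
and let $\{w_k\}$ be dense in $E$. Form a frame from the orthonormal basis $(e_{2i-1}\pm e_{2i})/\sqrt2$, the vectors $2^{-k}w_k$, and $h=\sum_i2^{-i}e_{2i}$.
Suppose $\alpha(x)=\alpha(y)$ and put $Q=xx^*-yy^*$. Then $\ip{Qf}{f}=0$ on $E$. The phases of the coordinates are free in $E$, so $Q$ is diagonal, with $Q_{2i-1,2i-1}=-Q_{2i,2i}$.
As $Q$ has rank at most two, at most one $i$ contributes, and then $\ip{Qh}{h}=0$ forces $Q=0$. So the frame is phase retrievable.
After $h$ is replaced by $h-2^{-i}e_{2i}$, it no longer separates $e_{2i-1}$ from $e_{2i}$.
\end{remark}

{\bf Proof of Proposition \ref{prop1}}

To see that 2 implies 1, replace $f_1,\ldots,f_N$ by zero.

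Assume 1. The ball $\{\norm{x}^2+\norm{y}^2\leq1\}$ is weakly compact. On this ball the function
\[ \kappa(x,y)=\sum_{i,j\geq1}2^{-i-j}\,|x_i\overline{x_j}-y_i\overline{y_j}| \]
is weakly continuous, and it vanishes exactly when $x\sim y$. For an integer $s\geq1$ let $K_s$ be the weakly compact subset of the ball where $\kappa\geq1/s$.
Put $N_0=0$. Given $N_{s-1}$, the weakly open sets $\{(x,y):\delta_{x,y}(f_k)\neq0\}$ with $k>N_{s-1}$ cover $K_s$. By compactness there are $N_s>N_{s-1}$ and $c_s>0$ so that
\[ \max_{N_{s-1}<k\leq N_s}|\delta_{x,y}(f_k)|\geq c_s~~\mbox{for all }(x,y)\in K_s. \]
Set $r_k=c_s/s$ for $N_{s-1}<k\leq N_s$. Suppose $\norm{f_k-f_k'}\leq Cr_k$ for all $k$, and $\fc'$ is not phase retrievable. Since (a) implies (b), some $(x,y)\in\oc$ has
$|\delta_{x,y}(f_k)|\leq Cr_k$ for all $k$. This pair lies in $K_s$ for all large $s$, which gives $c_s\leq Cc_s/s$. That is impossible for $s>C$. $\Box$

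\begin{thebibliography}{99}

\bibitem{AAFG} W.~Alharbi, S.~Alshabhi, D.~Freeman, D.~Ghoreishi, {\em Locality and stability for phase retrieval}, arXiv:2210.03886.

\bibitem{AFGLS} W.~Alharbi, D.~Freeman, D.~Ghoreishi, C.~Lois, S.~Sebastian, {\em Stable phase retrieval and perturbations of frames}, arXiv:2212.13681.

\bibitem{AST93} M.~Anthony, J.~Shawe-Taylor, {\em A result of Vapnik with applications}, Discrete Appl. Math. 47 (1993), 207--217.

\bibitem{Bal13} R.~Balan, {\em Stability of phase retrievable frames}, arXiv:1308.5465. See also {\em Stability of frames which give phase retrieval}, Houston J. Math. 43 (2017), 905--918.

\bibitem{BCE06} R.~Balan, P.~Casazza, D.~Edidin, {\em On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BP90} K.~Ball, A.~Pajor, {\em Convex bodies with few faces}, Proc. Amer. Math. Soc. 110 (1990), 225--231.

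\bibitem{BCMN14} A.~S.~Bandeira, J.~Cahill, D.~G.~Mixon, A.~A.~Nelson, {\em Saving phase: Injectivity and stability for phase retrieval}, Appl. Comput. Harmon. Anal. 37 (2014), 106--125.

\bibitem{CCD16} J.~Cahill, P.~G.~Casazza, I.~Daubechies, {\em Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B 3 (2016), 63--76.

\bibitem{Dem87} J.~W.~Demmel, {\em On condition numbers and the distance to the nearest ill-posed problem}, Numer. Math. 51 (1987), 251--289.

\bibitem{FOPT} D.~Freeman, T.~Oikhberg, B.~Pineau, M.~A.~Taylor, {\em Stable phase retrieval in function spaces}, arXiv:2210.05114.

\bibitem{Glu88} E.~D.~Gluskin, {\em Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces}, Mat. Sb. 136 (1988), 85--96.

\bibitem{GJ95} P.~W.~Goldberg, M.~R.~Jerrum, {\em Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995), 131--148.

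\bibitem{GKR20} P.~Grohs, S.~Koppensteiner, M.~Rathmair, {\em Phase retrieval: uniqueness and stability}, SIAM Review 62 (2020), 301--350.

\bibitem{GM70} V.~I.~Gurarii, M.~A.~Meletidi, {\em Stability of completeness of sequences in Banach spaces}, Bull. Acad. Polon. Sci. 18 (1970), 533--536.

\bibitem{Led01} M.~Ledoux, {\em The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.

\bibitem{Roy14} T.~Royen, {\em A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions}, Far East J. Theor. Stat. 48 (2014), 139--145.

\bibitem{XXX} Y.~Xia, Zhiqiang Xu, Zili Xu, {\em Stability in phase retrieval: characterizing condition numbers and the optimal vector set}, arXiv:2404.07515.

\end{thebibliography}

\end{document}
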